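# A Restarted Arnoldi Method without Exponential Transient Growth for Functions of Dissipative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restarted Arnoldi method of Eiermann and Ernst for $f(A)b$ can diverge, and for $e^{tA}b$ its error can grow by many orders of magnitude before it decays. We prove that this growth occurs for every skew-Hermitian problem on which the method does not terminate. For fixed $A$, $b$ and restart length $m$, and large $t$, the error climbs to a peak that is exponentially large in $t$, by an average factor between $1.64$ and $3.48$ per cycle. We then show that a different restart vector, obtained from an $m\times m$ Riccati equation, removes both defects whenever the field of values of $A$ lies in the closed left half-plane. For every $m$, the new method converges for all $f$ that are analytic and bounded in a half-plane $\operatorname{Re}z\le\delta$ with $\delta>0$, and its error for $e^{tA}b$ never exceeds $(10\,t\|A\|)^{1/2}\|b\|$. If the field of values is enclosed in a convex subset of the left half-plane that is symmetric about the real axis and contains a segment of the imaginary axis, then $k$ cycles attain the rate of the unrestarted bound for that set, up to a loss of $O(\log km)$ steps per cycle. The results are for exact arithmetic and are complemented by a perturbation bound.

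**Key words.** matrix function, restarted Krylov subspace method, transient growth, dissipative matrix, Riccati equation

**AMS subject classifications.** 65F60, 65F10, 30E10

## 1. Introduction

Krylov subspace approximations of

$$f(A)b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,\quad \|b\|=1,$$

generally require a full basis of the Krylov space. Eiermann and Ernst [8] limited this storage by restarting the Arnoldi process every $m$ steps. Their method interpolates $f$ at the Ritz values of all cycles, and they proved superlinear convergence for entire functions of order one.

The method has two weaknesses. The first is that it need not converge for other functions. For Hermitian positive definite matrices, convergence at every restart length is known for Stieltjes functions [11] and has been studied for Laplace transforms [12]. For non-Hermitian positive real matrices the method can diverge; see the recent survey [4]. Restarting with harmonic Ritz values restores convergence for such matrices when $f$ is a Stieltjes function [11]; see [14] for a sketched variant.

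The second weakness appears in [8, sections 5.2 and 5.3]. For the exponential of a skew-symmetric matrix of norm $200$ and $m=5$, the error rises to $2\cdot10^{13}$ before it falls, and cancellation leaves a final accuracy of $0.2$. Similar growth occurs for a convection-diffusion problem. Eiermann and Ernst attribute it to clustering of the interpolation nodes. The growth is present in exact arithmetic, so a better implementation of the same iterates, such as [10], does not remove it.

We first show that this behavior is universal for skew-Hermitian matrices. Theorem 3.4 determines the exponential size of the peak for each problem and bounds the growth per cycle between two sharp absolute constants. Proposition 3.5 gives matrices of norm one for which polynomially bounded errors on $[0,T]$ require a restart length of order $T/\log T$.

Our main result, Theorem 5.3, is that both weaknesses can be removed by changing the restart vector. This freedom is pointed out in [8, Remark 3.1], and it underlies the harmonic and Radau variants [11, 13]. We call $A$ *dissipative* if $A+A^*$ is negative semidefinite, so that $e^{tA}$ is a contraction for $t\ge0$. For every such matrix, normal or not, the new restart has the following properties.

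- The error for $e^{tA}b$ is at most $(10\,t\|A\|)^{1/2}$ in every cycle, whatever the restart length.
- The method converges at every restart length for all $f$ that are analytic and bounded on some half-plane $\operatorname{Re}z\le\delta$, $\delta>0$.
- If $A$ is skew-Hermitian, $\tau=t\|A\|$, and $\log\tau\ll m\ll\tau$, it reaches any fixed accuracy for $e^{tA}b$ within $(1+o(1))\tau$ matrix-vector products. This is also the worst-case count without restarting.

To our knowledge, no earlier restart of the Arnoldi approximation is known to have the first two properties. For the exponential itself, growth can be avoided by subdividing the time interval [5], or by a Chebyshev expansion when spectral bounds are known [19]. For Hermitian matrices and functions with good low-degree rational approximations, the basis can be compressed instead [6]. Our restart vectors depend only on $A$, $b$ and $m$, and they use no spectral information beyond dissipativity.

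Section 2 describes restarts with a general vector and represents their error. Section 3 analyzes the standard restart for skew-Hermitian matrices. The new restart is introduced in section 4 and analyzed in section 5; these two sections do not depend on section 3. Section 6 returns to the example of [8].

## 2. Restarted Arnoldi approximations

This section recalls the framework of [8] in the form needed below. Norms are Euclidean, $W(A)$ is the field of values, and $\mathcal P_m$ is the space of polynomials of degree at most $m$.

**2.1. Restart vectors.** A cycle starts from a unit vector $v=v_1$ and computes an Arnoldi decomposition

$$AV=VH+\eta\,v_{m+1}e_m^\top,\qquad V=[v_1,\dots,v_m],\quad \eta>0. \tag{2.1}$$

Write $v_{i+1}=\pi_i(A)v$ with $\deg\pi_i=i$, and let $\pi=[\pi_0,\dots,\pi_{m-1}]$. Then $\pi_0=1$ and

$$z\,\pi(z)=\pi(z)H+\eta\,\pi_m(z)e_m^\top. \tag{2.2}$$

For any $c\in\mathbb C^m$ we can rewrite (2.1) as $AV=V\widehat H+\widehat\eta\,\widehat v\,e_m^\top$, where

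$$\widehat H=H-\eta\,c\,e_m^\top,\qquad \widehat\eta=\eta\sqrt{1+\|c\|^2},\qquad \widehat v=\frac{v_{m+1}+Vc}{\sqrt{1+\|c\|^2}}. \tag{2.3}$$

The next cycle starts from $\widehat v$. We call any nonzero multiple $p$ of $\pi_m+\pi c$ a *restart polynomial*. Its zeros are the eigenvalues of $\widehat H$. The *standard restart* is the choice $c=0$.

We number the cycles $j=1,2,\dots$ and allow a preliminary cycle $j=0$ of length one. Let $\mathcal H_k$ be the block lower bidiagonal matrix whose diagonal blocks are the $\widehat H_j$, $j\le k$, and whose subdiagonal blocks have the single nonzero entry $\widehat\eta_j$ in the upper right corner. Starting from zero, the approximation is updated by

$$f^{(k)}=f^{(k-1)}+V_k\,[f(\mathcal H_k)e_1]_k, \tag{2.4}$$

where $[\,\cdot\,]_k$ is the block belonging to cycle $k$. Only the current basis is stored.

If the Arnoldi process reaches an invariant subspace, we take $c=0$ and stop, since (2.4) is then exact. All statements below concern the cycles before this happens.

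**2.2. An error representation.** Let $p_j$ be a restart polynomial of cycle $j$, with $p_0=1$ if there is no preliminary cycle. Put

$$P_j=p_0p_1\cdots p_j,\qquad r_j=p_j(A)r_{j-1},\qquad P_{-1}=1,\quad r_{-1}=b.$$

**Lemma 2.1.** *The vectors $x_j(z)=V_j[(z-\mathcal H_k)^{-1}e_1]_j$ satisfy*

$$(z-A)x_j(z)=\frac{r_{j-1}}{P_{j-1}(z)}-\frac{r_j}{P_j(z)}. \tag{2.5}$$

*If $f$ is analytic on and inside a contour $\Gamma$ enclosing the eigenvalues of $A$ and the zeros of $P_k$, then*

$$f(A)b-f^{(k)}=\frac1{2\pi i}\int_\Gamma\frac{f(z)}{P_k(z)}(z-A)^{-1}r_k\,dz. \tag{2.6}$$

*Proof.* Consider one cycle, with starting vector $v$. Its block $u$ of $(z-\mathcal H_k)^{-1}e_1$ solves $(z-\widehat H)u=\beta e_1$, where $\beta=1$ in the first cycle and the scalar passed to the next cycle is $\widehat\beta=\widehat\eta\,e_m^\top u$. Hence $(z-A)Vu=\beta v-\widehat\beta\,\widehat v$.

Multiplying the equation for $u$ by $\pi(z)$ and using (2.2) gives $\beta=\eta\,(\pi_m(z)+\pi(z)c)\,e_m^\top u$. Thus $\widehat\beta\,\widehat v=p(A)\beta v/p(z)$, and (2.5) follows by induction. Summing over $j$ and applying Cauchy's formula gives (2.6). ∎

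## 3. Transient growth under the standard restart

In this section $A=-iM$ with $M$ Hermitian, the standard restart is used, and $\dim\mathcal K_{m+1}(M,b)=m+1$. We apply section 2 to the matrix $M$ and the function $e^{-itz}$, which gives the same approximations. We write

$$d_k(t)=e^{tA}b-f^{(k)},\qquad h(t)=\max_{k\ge0}\|d_k(t)\|,$$

with $f^{(0)}=0$.

**3.1. The limit polynomial.** Let $b_0=b,b_1,\dots$ be the unit restart vectors. Let $w_j$ be the monic Ritz polynomial of cycle $j$, and put $\gamma_j=\|w_j(M)b_{j-1}\|$ and $p_j=w_j/\gamma_j$. Then $r_j=b_j$.

The next lemma is known. The monotonicity argument goes back to Forsythe [9]. The case $m=1$ is treated in [1], and convergence of the Ritz values for all $m$ is shown in [7]. We include a short proof.

**Lemma 3.1.** *The method does not terminate, $b_{j+1}-b_{j-1}\to0$, and the limits $p=\lim p_{2j+1}$ and $q=\lim p_{2j}$ exist. Both have degree $m$ and only real zeros.*

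*Proof.* For every real monic $w$ of degree $m$ we have $b_{j-1}^*w(M)b_j=\gamma_j$, because $b_j\perp\mathcal K_m(M,b_{j-1})$. Hence $0<\gamma_j\le\gamma_{j+1}\le\|M\|^m$, and the numbers

$$\epsilon_j=\|b_{j+1}-b_{j-1}\|^2=2(1-\gamma_j/\gamma_{j+1})$$

are summable.

Let $\mu_j$ be the spectral measure of $b_j$, let $D=p_jp_{j+1}$, and let $s=w_j-w_{j+2}\in\mathcal P_{m-1}$. Orthogonality gives $\int sw_j\,d\mu_{j-1}=0$ and $\int sw_jD\,d\mu_{j-1}=\gamma_j\int sp_{j+1}\,d\mu_j=0$. Therefore

$$\int s^2d\mu_{j+1}=\int sw_jD^2d\mu_{j-1}=\int sw_j(D-1)^2d\mu_{j-1}\le\|s\|_\infty\|w_j\|_\infty\,\epsilon_j,$$

with maximum norms on the spectral interval of $M$.

The unit vectors $v$ satisfying $\|w(M)v\|\ge\gamma_1$ for all real monic $w$ of degree $m$ form a compact set. It contains every $b_j$, and none of its elements is annihilated by a nonzero real polynomial in $\mathcal P_{m-1}$. The left-hand side is therefore at least a fixed multiple of $\|s\|_\infty^2$. Thus $\|w_j-w_{j+2}\|_\infty=O(\epsilon_j)$, which proves convergence. ∎

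We call $P=pq$ the *limit polynomial*.

**Lemma 3.2.** *If $\operatorname{Im}z>0$, then $P(z)\notin[0,1]$.*

*Proof.* Let $u$ be an accumulation point of $(b_{2j})$ and put $v=p(M)u$. By Lemma 3.1, $u$ and $v$ are unit vectors with $u=q(M)v$, $v\perp\mathcal K_m(M,u)$ and $u\perp\mathcal K_m(M,v)$.

Let $R=(z-M)^{-1}$ and $G=v^*Ru=u^*Rv$. Since $R\,(p(M)-p(z))u\in\mathcal K_m(M,u)$, we have $v^*Rv=p(z)G$. Likewise $u^*Ru=q(z)G$. The matrix

$$\begin{bmatrix}u^*Ru&sG\\ sG&v^*Rv\end{bmatrix}$$

has negative definite imaginary part for $s=1$, where it is a compression of $R$. The same then holds for $s=0$, and by convexity for all $s\in[0,1]$. Its determinant $(P(z)-s^2)G^2$ is therefore nonzero. ∎

**3.2. The minimum modulus on horizontal lines.** For $y>0$ define

$$\ell(y)=\min_{x\in\mathbb R}\log|P(x+iy)|.$$

This function increases strictly from $-\infty$ to $\infty$, and it is concave by the three lines theorem applied to $1/P$. Its zero $Y>0$ is the height of the lemniscate $|P|=1$ above the real axis. Let $\sigma=\operatorname{arsinh}1=\log(1+\sqrt2)$.

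**Lemma 3.3.** *Wherever $\ell$ is differentiable, $y\ell'(y)\ge1$. If in addition $y\le Y$, then $y\ell'(y)\le2\sqrt2\,\sigma$.*

*Proof.* Let $z=x+iy$ be a minimizer, and let $\theta_j$ be the zeros of $P$, repeated according to multiplicity. Then

$$y\ell'(y)=y\,\partial_y\log|P(z)|=\sum_j\frac{y^2}{|z-\theta_j|^2}.$$

For the lower bound, translate and scale so that $z=i$. Put

$$\phi_j(\xi)=\log\frac{1+(\xi-\theta_j)^2}{1+\theta_j^2},$$

so that $\sum_j\phi_j\ge0$ on $\mathbb R$, with equality at $0$. Suppose that $\sum_j(1+\theta_j^2)^{-1}<1$. Then no $\theta_j$ vanishes, and $|\theta_i\theta_j|>1$ for $i\ne j$.

Since $\sum_j\phi_j''(0)\ge0$, some zero has modulus at most one. By symmetry we may call it $\theta_1$ and assume $-1\le\theta_1<0$. All other zeros have modulus greater than one. Since $\sum_j\phi_j'(0)=0$, there is a positive zero. Let $\theta_2$ be the smallest one, and put $\xi_0=\theta_1+\theta_2>0$. Then $\phi_1(\xi_0)+\phi_2(\xi_0)=0$.

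We have $\phi_j'(\xi)=-2\chi(\theta_j-\xi)$ with $\chi(s)=s/(1+s^2)$. For $j\ge3$ and $0\le\xi\le\xi_0$, either $\theta_j-\xi\le\theta_j<-1$ or $1/\theta_j<|\theta_1|\le\theta_j-\xi\le\theta_j$. In both cases $\phi_j'(\xi)\le\phi_j'(0)$. Consequently

$$\sum_j\phi_j(\xi_0)\le-\xi_0\big(\phi_1'(0)+\phi_2'(0)\big)=\frac{2\xi_0^2\,(1+\theta_1\theta_2)}{(1+\theta_1^2)(1+\theta_2^2)}<0,$$

which is a contradiction.

For the upper bound, Lemma 3.2 shows that $2P-1$ omits $[-1,1]$ in the upper half-plane. Hence $P=\cosh^2\Theta$ there, with $\Theta$ analytic and $s=\operatorname{Re}\Theta>0$. The Schwarz–Pick lemma gives $y|\Theta'|\le s$, so that

$$y\,|P'/P|=2y\,|\Theta'\tanh\Theta|\le2s\coth s.$$

At a minimizer with $y\le Y$ we have $\sinh s\le|P|^{1/2}\le1$, and thus $s\le\sigma$. Finally, $s\coth s$ is increasing and $\coth\sigma=\sqrt2$. ∎

**3.3. The growth law.** Let $k_*(t)$ be a cycle at which the maximum $h(t)$ is attained. Let $k_\varepsilon(t)$ be the first cycle from which the error stays at most $\varepsilon$.

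**Theorem 3.4.** *Let $A$ be skew-Hermitian with $\dim\mathcal K_{m+1}(A,b)=m+1$. Fix $A$, $b$, $m$, use the standard restart, and let $t\to\infty$.*

(a) *$t^{-1}\log h(t)\to Y>0$. If $\ell$ is differentiable at $Y$, then $k_*(t)/t\to2/\ell'(Y)$.*

(b) *Every limit point of $h(t)^{1/k_*(t)}$ lies in*
$$\big[\sqrt e,\ (1+\sqrt2)^{\sqrt2}\big]=[1.648\ldots,\ 3.47\ldots].$$
*No smaller closed interval works for all $A$, $b$ and $m$.*

(c) *For each fixed $\varepsilon>0$, we have $h(t)\ge1.2^{\,k_\varepsilon(t)}$ for all large $t$.*

*Proof. Upper bound.* Fix $y>0$. In (2.6) let $\Gamma$ be the boundary of $\{|z|\le R,\ \operatorname{Im}z\le y\}$, with $R>\|M\|$ so large that $|P|\ge e^{\ell(y)}$ on $\Gamma$. No $p_j$ vanishes on $\Gamma$, and the convergence in Lemma 3.1 is uniform there. So for every $\epsilon>0$ there is a constant $C$ with

$$\|d_k(t)\|\le C\exp\big(ty-k(\ell(y)/2-\epsilon)\big)\qquad\text{for all }k\ge0,\ t\ge0. \tag{3.1}$$

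Letting $y\downarrow Y$ gives $\limsup t^{-1}\log h(t)\le Y$.

*Lower bound.* Let $y<Y$ be a point of differentiability of $\ell$, let $z=x+iy$ be a minimizer, and put $\kappa=\ell'(y)/2$. Taking the Laplace transform of (2.6) gives

$$\int_0^\infty e^{itz}d_k(t)\,dt=\frac{i}{P_k(z)}(z-M)^{-1}b_k. \tag{3.2}$$

The right-hand side has norm $\exp(-k\ell(y)/2+o(k))$.

Fix $0<\vartheta<\kappa$. Apply (3.1) at height $y+s$ for $t\le(\kappa-\vartheta)k$, and at height $y-s$ for $t\ge(\kappa+\vartheta)k$. Since $\ell(y\pm s)/2=\ell(y)/2\pm\kappa s+o(s)$, for small $s>0$ these two ranges contribute an exponentially small fraction of (3.2). Hence, for large $k$, there is a time $t_k$ with $|t_k-\kappa k|\le\vartheta k$ and

$$\log\|d_k(t_k)\|\ge yt_k-k\ell(y)/2-o(k)\ge yt_k. \tag{3.3}$$

To pass to all times, let $u_k=[e^{-it\mathcal H_k}e_1]_k$, so that $\|u_k\|=\|d_{k-1}-d_k\|$. The Arnoldi relations give

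$$d_k'=-iMd_k-i\eta_k\,(e_m^\top u_k)\,b_k,\qquad \eta_k\le\|M\|.$$

Since $\|d_0\|=1$, Gronwall's inequality applied to $\max_{j\le k}\|d_j\|$ yields $h(t')\le e^{2\|M\|(t'-t)}h(t)$ for $t'\ge t$. Given $t$, apply this with $t'=t_k$ and $k=\lceil t/(\kappa-\vartheta)\rceil$. By (3.3),

$$\liminf_{t\to\infty}t^{-1}\log h(t)\ge y-\frac{4\vartheta\|M\|}{\kappa-\vartheta}.$$

Letting $\vartheta\to0$ and then $y\uparrow Y$ proves the first claim in (a).

*Position of the peak.* Insert $k=k_*(t)$ and $\log h(t)=Yt+o(t)$ in (3.1), and let $y$ approach $Y$ from either side. This shows that all limit points of $k_*/t$ lie in $[2/\ell_-'(Y),\,2/\ell_+'(Y)]$, which completes (a). By Lemma 3.3 and concavity,

$$1\le Y\ell_+'(Y)\le Y\ell_-'(Y)\le2\sqrt2\,\sigma.$$

This gives the interval in (b). Its sharpness is shown in section 3.4.

Finally, Lemma 3.3 gives $\ell(eY)\ge1$. So (3.1) implies $k_\varepsilon(t)\le(2e+o(1))Yt$, and (c) follows from $e^{1/(2e)}>1.2$. ∎

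**3.4. Extremal problems.** Let $m=1$ and $M=\operatorname{diag}(1,-1)$, and let $b$ have squared entries $(1\pm\theta)/2$ with $1/\sqrt3<\theta<1$. The Ritz values alternate between $\pm\theta$, and $P=(z^2-\theta^2)/(1-\theta^2)$. For $y<\theta$ we find $e^{\ell(y)}=2\theta y/(1-\theta^2)$. Thus $Y<\theta$ and $Y\ell'(Y)=1$, so the factor $\sqrt e$ is attained.

For the other endpoint, let $m$ be odd and

$$M=\operatorname{diag}\big(\cos(j\pi/m)\big)_{j=0}^m,\qquad b=m^{-1/2}\big[2^{-1/2},1,\dots,1,2^{-1/2}\big]^\top. \tag{3.4}$$

The spectral measure of $b$ is the Chebyshev–Lobatto rule. The Chebyshev polynomial $T_m$ is orthogonal to $\mathcal P_{m-1}$ for this measure and equals $\pm1$ on its support. Hence $p_j=T_m$ for all $j$. From

$$|T_m(\cos(\varphi-is))|^2=\cos^2m\varphi+\sinh^2ms \tag{3.5}$$

we obtain $\ell(y)=2\log\sinh(m\operatorname{arsinh}y)$. Therefore

$$Y=\sinh(\sigma/m),\qquad m\,k_*(t)\sim t\cosh(\sigma/m)/\sqrt2. \tag{3.6}$$

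The logarithmic growth per cycle is $\sqrt2\,m\tanh(\sigma/m)$, which tends to $\sqrt2\,\sigma$ as $m\to\infty$.

The same example gives a bound in which $m$ may depend on the time.

**Proposition 3.5.** *For (3.4) with odd $m$, any $T>0$, and $k=\lfloor T/(6m)\rfloor$,*

$$\max_{0\le t\le T}\|d_k(t)\|\ge\frac{1.9^k}{3m}-68m^2.$$

*Proof.* The ellipse in (3.5) with $s=1/(4m)$ has distance at least $1/(32m^2)$ from $[-1,1]$ and length at most $2\pi\cosh(1/4)$. On it $|T_m|\ge1/4$. So (2.6) gives

$$\|d_k(t)\|\le34m^2\,4^k\,e^{t\sinh(1/(4m))}.$$

Take $z=i\sinh(1/(2m))$ in (3.2). The right-hand side has norm at least $\frac23\,1.9^k$. The range $t\ge T$ contributes at most $136m^34^ke^{-T/(4m)}\le136m^3$. The range $t\le T$ contributes at most $2m\max_{t\le T}\|d_k(t)\|$. ∎

## 4. A dissipative restart

By (2.6), a cycle multiplies the residual for the shift $z$ by $\|p(A)v\|/|p(z)|$. Section 3 shows that under the standard restart these factors can compound to exponential growth at points outside $W(A)$. We therefore seek a restart polynomial with $|p|\ge1$ on the whole right half-plane and with $\|p(A)v\|$ only slightly larger than one. It must also grow away from $W(A)$ almost as fast as the best polynomial of its degree.

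**4.1. The restart polynomial.** Given (2.1) and a weight $\alpha>0$, let $X$ be a Hermitian positive semidefinite solution of

$$HX+XH^*+e_1e_1^\top+\alpha I=\frac{\eta^2}{\alpha}\,Xe_me_m^\top X. \tag{4.1}$$

Since $H$ is an unreduced Hessenberg matrix, none of its eigenvectors has last entry zero. The pair $(e_m^\top,H)$ is thus observable, and this guarantees that $X$ exists [18]. We set

$$c=\frac\eta\alpha\,Xe_m,\qquad p=\sqrt\alpha\,(\pi_m+\pi c). \tag{4.2}$$

Equation (4.1) is the Riccati equation of a Kalman filter, and (4.3) below is a form of the return difference identity [16]. What makes it useful for restarting is the accompanying bound (4.4).

**Lemma 4.1.** *For all $z\in\mathbb C$,*

$$|p(z)|^2=1+\alpha\sum_{i=0}^m|\pi_i(z)|^2+2(\operatorname{Re}z)\,\pi(z)X\pi(z)^*. \tag{4.3}$$

*If $A$ is dissipative, then*

$$\|p(A)v\|^2\le1+(m+1)\alpha. \tag{4.4}$$

*Proof.* By (4.1) and (4.2),

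$$\alpha cc^*=HX+XH^*+e_1e_1^\top+\alpha I. \tag{4.5}$$

From (2.2) we get $\pi HX\pi^*=z\,\pi X\pi^*-\alpha\,\pi_m\overline{\pi c}$. Multiplying (4.5) by $\pi$ on the left and by $\pi^*$ on the right therefore gives

$$\alpha|\pi c|^2+2\alpha\operatorname{Re}(\pi_m\overline{\pi c})=2(\operatorname{Re}z)\,\pi X\pi^*+1+\alpha\sum_{i=0}^{m-1}|\pi_i|^2.$$

Adding $\alpha|\pi_m|^2$ yields (4.3). Taking the trace of (4.5) gives

$$\|p(A)v\|^2=\alpha+\alpha\|c\|^2=1+(m+1)\alpha+\operatorname{tr}\big(X(H+H^*)\big).$$

The last term is nonpositive, because $X$ is positive semidefinite and $H+H^*=V^*(A+A^*)V$ is negative semidefinite. ∎

Any $q\in\mathcal P_m$ can be expanded in $\pi_0,\dots,\pi_m$, and its coefficient vector has norm $\|q(A)v\|$. By the Cauchy–Schwarz inequality, (4.3) implies

$$|p(z)|^2\ge1+\alpha\,\frac{|q(z)|^2}{\|q(A)v\|^2}\qquad\text{for }\operatorname{Re}z\ge0,\quad 0\ne q\in\mathcal P_m. \tag{4.6}$$

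Thus the single polynomial $p$ can be compared with every polynomial of degree $m$, at all shifts in the right half-plane at once.

**4.2. The algorithm.** We begin with one additional interpolation node, which makes the error integral converge along vertical lines with an explicit bound.

> **Algorithm 1: Arnoldi approximation with dissipative restarts**
>
> Given: a dissipative $A$, a unit vector $b$, a function $f$, a restart length $m$, and weights $\alpha_k>0$.
>
> Set $\nu=\|Ab\|$, $V_0=[b]$, $\mathcal H_0=[-\nu]$, $\widehat\eta_0=\|Ab+\nu b\|$, $v=(Ab+\nu b)/\widehat\eta_0$, and $f^{(0)}=f(-\nu)b$.
>
> For $k=1,2,\dots$:
> 1. Compute the Arnoldi decomposition (2.1) from $v$.
> 2. Solve (4.1) with $\alpha=\alpha_k$, and set $c=(\eta/\alpha_k)Xe_m$.
> 3. Form $\widehat H_k$, $\widehat\eta_k$ and the next starting vector $v$ by (2.3).
> 4. Extend $\mathcal H_{k-1}$ to $\mathcal H_k$ and update the approximation by (2.4).

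The *default weights* are

$$\alpha_k=\frac1{(m+1)k^2}. \tag{4.7}$$

After $k$ cycles the algorithm has used $km+1$ products with $A$. It stores the same number of long vectors as the method of [8]. The extra work per cycle is one Riccati equation of order $m$ and one linear combination of the basis vectors.

## 5. Properties of the dissipative restart

Throughout this section $A\ne0$ is dissipative and $f^{(k)}$ is computed by Algorithm 1. For $\delta>0$, let $\mathcal A_\delta$ be the class of functions that are analytic in a neighborhood of $\{\operatorname{Re}z\le\delta\}$ and bounded on this half-plane. We denote the supremum there by $\|f\|_\delta$.

We take $p_0(z)=1+z/\nu$, normalize $p_j$ for $j\ge1$ as in (4.2), and put

$$\rho_j(\delta)=\min_{y\in\mathbb R}|p_j(\delta+iy)|\ge1,\qquad \Lambda_k=\prod_{j=1}^k\big(1+(m+1)\alpha_j\big)^{1/2}.$$

**5.1. A general error bound.** The following estimate holds for arbitrary weights.

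**Proposition 5.1.** *For $f\in\mathcal A_\delta$,*

$$\|f(A)b-f^{(k)}\|\le\Big(\frac{\nu}{2\delta}\Big)^{1/2}\frac{\Lambda_k\,\|f\|_\delta}{\rho_1(\delta)\cdots\rho_k(\delta)}. \tag{5.1}$$

*Proof.* Dissipativity gives $\|r_0\|^2\le2$, so $\|r_k\|\le\sqrt2\,\Lambda_k$ by (4.4). All zeros of $P_k$ lie in the left half-plane, and the integrand in (2.6) is $O(|z|^{-2})$ for $\operatorname{Re}z\le\delta$. We may therefore replace $\Gamma$ by the line $\operatorname{Re}z=\delta$.

By Plancherel's theorem, every vector $r$ satisfies

$$\int_{\mathbb R}\|(\delta+iy-A)^{-1}r\|^2dy=2\pi\int_0^\infty e^{-2\delta t}\|e^{tA}r\|^2dt\le\frac\pi\delta\|r\|^2. \tag{5.2}$$

Moreover, $\int_{\mathbb R}|p_0(\delta+iy)|^{-2}dy\le\pi\nu$. The Cauchy–Schwarz inequality now gives (5.1). ∎

**5.2. The progress made in one cycle.** Let $K$ be a compact convex set, not a single point, that is symmetric about the real axis and satisfies

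$$W(A)\subset K\subset\{\operatorname{Re}z\le0\},\qquad[-ia,ia]\subset K\quad\text{for some }a>0. \tag{5.3}$$

Such a set always exists, for instance the left half-disk of radius $\|A\|$. Let $\Phi$ be the exterior conformal map of $K$, and let $g=\log|\Phi|$ be its Green's function, extended by zero on $K$.

We use three classical facts about convex $K$. The sublevel sets of $g$ are convex. The Faber polynomial $F_m$ satisfies $|F_m-\Phi^m|\le1$ outside $K$ [17]. Finally, $\|F_m(A)\|\le2$ whenever $W(A)\subset K$ [2].

**Lemma 5.2.** *Let $s_j=\alpha_j^{1/(2m)}\delta/\|A\|$ and $\omega(\delta)=\frac2\pi\arctan(\delta/a)$. Then*

$$\rho_j(\delta)\ge\max\{1+s_j,\ s_j^m\}, \tag{5.4}$$

$$\rho_j(\delta)\ge(1+4/\alpha_j)^{-\omega(\delta)/2}\,e^{m\,g(\delta)}. \tag{5.5}$$

*Proof.* We omit the index $j$. For a function $\psi$ on $\mathbb R$, let

$$\mathcal I\psi=\frac1\pi\int_{\mathbb R}\frac{\delta\,\psi(y)}{\delta^2+y^2}\,dy.$$

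Suppose that $\psi\ge0$ is even and nondecreasing in $|y|$, and that $\log|p(iy)|\ge\psi(y)$. We claim that

$$\log\rho(\delta)\ge\mathcal I\psi. \tag{5.6}$$

Indeed, $p$ has no zeros in the closed right half-plane, so $\log|p|$ is there the Poisson integral of its boundary values. The function $\psi$ is a superposition of indicator functions of complements of symmetric intervals. The Poisson integral of each such indicator, restricted to $\operatorname{Re}z=\delta$, is smallest at $z=\delta$. This proves (5.6).

By (4.6) with $q(z)=z^m$, we may take $\psi(y)=\frac12\log\big(1+\alpha(y/\|A\|)^{2m}\big)$. Then $\mathcal I\psi=\log B(s)$, where $B$ is the monic polynomial with zeros in the left half-plane and $|B(iy)|^2=1+y^{2m}$. This is the Butterworth polynomial. Its coefficients are positive, $B(0)=1$, and $B'(0)=1/\sin(\pi/2m)\ge1$. This proves (5.4).

Next take $q=F_m$ in (4.6). On the imaginary axis,

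$$e^{2mg}\le(1+|F_m|)^2\le(1+4/\alpha)\big(1+\alpha|F_m|^2/4\big)\le(1+4/\alpha)\,|p|^2.$$

With $L=\frac12\log(1+4/\alpha)$ we may therefore take $\psi(y)=\max\{mg(iy)-L,\,0\}$. This function is even and nondecreasing in $|y|$, because the sublevel sets of $g$ are convex and symmetric. Since $g(iy)=0$ for $|y|\le a$,

$$\psi(y)\ge mg(iy)-L\,\mathbf 1_{\{|y|>a\}}.$$

Up to a constant, $g(z)$ is an average of $\log|z-\zeta|$ over points $\zeta\in K$. Hence $\mathcal I[g(i\,\cdot)]=g(\delta)$. Thus $\mathcal I\psi\ge mg(\delta)-L\,\omega(\delta)$, which is (5.5). ∎

The exponent $\omega(\delta)$ in (5.5) is essential. A fixed loss factor per cycle would outweigh the gain $e^{mg(\delta)}$ for small $\delta$. Here the logarithms of the loss and the gain vanish together, and

$$C_K:=\sup_{\delta>0}\frac{\omega(\delta)}{g(\delta)}\le\frac{eR}{a},\qquad R=\max_{z\in K}|z|. \tag{5.7}$$

To see this, note that $g(iy)\ge\log(|y|/R)\ge1$ for $|y|\ge eR$. Therefore $g(\delta)\ge\frac2\pi\arctan\frac{\delta}{eR}\ge\frac a{eR}\,\omega(\delta)$. For $K=[-ia,ia]$ we have $g(\delta)=\operatorname{arsinh}(\delta/a)$ and $C_K=2/\pi$.

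**5.3. Boundedness and convergence.** We can now state the main result.

**Theorem 5.3.** *Let $A$ be dissipative, let $\|b\|=1$ and $m\ge1$, and run Algorithm 1 with the default weights (4.7).*

(a) *For $f(z)=e^{tz}$ with $t>0$, and for every $k\ge0$,*
$$\|e^{tA}b-f^{(k)}\|\le(10\,t\|A\|)^{1/2}.$$

(b) *If $f\in\mathcal A_\delta$ for some $\delta>0$, then $f^{(k)}\to f(A)b$. For $f(z)=e^{tz}$ and $m\ge2$, the convergence is superlinear.*

(c) *Let $K$ be convex, compact and symmetric about the real axis, and let it satisfy (5.3). Put $L_k=\frac12\log\big(1+4(m+1)k^2\big)$. Then for all $\delta>0$ and $f\in\mathcal A_\delta$,*
$$\|f(A)b-f^{(k)}\|\le\Big(\frac{2\|A\|}{\delta}\Big)^{1/2}\|f\|_\delta\,\exp\big(-k\,(m-C_KL_k)\,g(\delta)\big).$$

*Proof.* We have $\nu\le\|A\|$ and

$$\Lambda_k^2\le\prod_{j\ge1}(1+j^{-2})=\frac{\sinh\pi}{\pi}<4.$$

For (a), take $\delta=1/(2t)$ in (5.1), and use $\rho_j\ge1$ and $e\sinh(\pi)/\pi<10$.

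For (b), the inequality $m+1\le2^m$ gives $s_j\ge j^{-1/m}\delta/(\sqrt2\|A\|)$. Hence $\sum_js_j=\infty$, and the denominator in (5.1) tends to infinity by (5.4). For the exponential, take $\delta=km/t$ and use $\rho_j\ge s_j^m$. The error is then at most

$$\Big(\frac{2t\|A\|}{km}\Big)^{1/2}(m+1)^{k/2}\,k!\,\Big(\frac{e\,t\|A\|}{km}\Big)^{km},$$

and the $k$th root of this quantity is $O(k^{1-m})$.

For (c), insert (5.5) in (5.1), and use $\frac12\log(1+4/\alpha_j)\le L_k$ for $j\le k$ together with (5.7). ∎

The field-of-values bound for $N$ steps of the unrestarted Arnoldi method decays like $e^{-Ng(\delta)}$ [3]. Part (c) has the same form with $N=k(m-C_KL_k)$. Measured against that bound, each restart costs at most $C_KL_k$ steps, uniformly in $f$ and $\delta$.

**Corollary 5.4.** *Let $A$ be skew-Hermitian and $\tau=t\|A\|$. Let $m=m(\tau)$ satisfy $m/\log\tau\to\infty$ and $m/\tau\to0$ as $\tau\to\infty$. For every $\theta>0$ there is a $\kappa>0$ such that, for all large $\tau$, Algorithm 1 with the default weights approximates $e^{tA}b$ to within $e^{-\kappa\tau}$ after $k=\lceil(1+\theta)\tau/m\rceil$ cycles. No intermediate error exceeds $\sqrt{10\tau}$.*

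*Proof.* Take $K=[-i\|A\|,i\|A\|]$ and $\delta=x\|A\|$, where $x>0$ is fixed with $(1+\theta)\operatorname{arsinh}x>x$. Since $L_k=O(\log\tau)=o(m)$, Theorem 5.3(c) bounds the error by

$$\sqrt{2/x}\,\exp\big(\tau x-(1+\theta-o(1))\,\tau\operatorname{arsinh}x\big).$$

The last assertion is Theorem 5.3(a). ∎

About $\tau$ products are in general needed even without restarting [15]. With the standard restart, Proposition 3.5 shows that polynomially bounded errors can require $m\gtrsim\tau/\log\tau$. With the new restart, $m=\lceil\log^2\tau\rceil$ already gives both polynomially bounded errors and the asymptotic cost of the unrestarted method.

*Remark 5.5.* After an affine change of variable, the theorem applies to any known half-plane containing $W(A)$. Suppose more generally that $f$ is analytic near a convex polygon with $J$ sides that contains $W(A)$. Cauchy's integral over a slightly larger polygon with parallel sides splits $f$ into $J$ functions of the required kind. Thus $J$ runs of Algorithm 1 give a convergent method for every $m$.

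**5.4. Perturbations.** Errors in the Arnoldi decompositions are not amplified exponentially either.

**Proposition 5.6.** *Suppose that cycle $j$ of Algorithm 1, $0\le j\le k$, is carried out with a dissipative matrix $A_j$ in place of $A$, where $\|A_j-A\|\le\varepsilon$. Then (5.1) holds with the additional term*

$$\sqrt2\,(k+1)\,\Lambda_k\,\frac\varepsilon\delta\,\|f\|_\delta$$

*on the right-hand side, where $\nu$ and $\rho_j$ refer to the perturbed cycles.*

*Proof.* With $r_j=p_j(A_j)r_{j-1}$, Lemma 4.1 and (2.5) hold with $A_j$ in cycle $j$. Summing (2.5) gives

$$(z-A)^{-1}b-\sum_{j=0}^kx_j(z)=(z-A)^{-1}\Big(\frac{r_k}{P_k(z)}+\sum_{j=0}^k(A-A_j)x_j(z)\Big).$$

Multiply by $f(z)/(2\pi i)$, integrate over $\Gamma$, and move the contour on the right-hand side to $\operatorname{Re}z=\delta$. The first term is bounded as in Proposition 5.1.

On this line $|P_j|\ge1$. By (2.5) and by (5.2) for $A_j$, the $L^2$ norm of $x_j$ is therefore at most $2\sqrt2\,\Lambda_k\sqrt{\pi/\delta}$. Take the inner product of the $j$th remaining term with a unit vector, and apply the Cauchy–Schwarz inequality together with (5.2) for $A^*$. This bounds the term by $\sqrt2\,\Lambda_k\,\varepsilon\|f\|_\delta/\delta$. ∎

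For the exponential with default weights, the choice $\delta=1/t$ makes the additional term less than $8(k+1)t\varepsilon$.

## 6. The skew-symmetric example

We compare our results with the experiment in [8, Table 5.4], where $A$ has equidistant eigenvalues in $[-200i,200i]$ and $t=1$. No new computations with this matrix are reported. The second and third columns below are taken from [8], and the last is derived from them.

| $m$ | Largest error | Products up to the peak | Average growth per cycle |
|---|---|---|---|
| 5 | $2.2\cdot10^{13}$ | 145 | 2.88 |
| 10 | $6.8\cdot10^{5}$ | 140 | 2.61 |
| 20 | $2.3\cdot10^{2}$ | 140 | 2.17 |

Although Theorem 3.4 is asymptotic, all three growth factors lie in its interval. The position of the peak is almost independent of $m$. It is close to the value $200/\sqrt2\approx141$ suggested by formula (3.6) for the extremal problem.

Now apply Algorithm 1 with $m=5$ and the constant weight $\alpha_j=0.03$. Take $K=[-200i,200i]$ and $\delta=200$, so that $\omega(\delta)=1/2$ and $e^{g(\delta)}=1+\sqrt2$. By (5.1) and (5.5), the error after $k$ cycles is at most

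$$\frac{e^{200}}{\sqrt2}\left(\frac{1.18^{1/2}\,(1+4/0.03)^{1/4}}{(1+\sqrt2)^5}\right)^k.$$

This is below $10^{-10}$ for $k=72$, that is, after $361$ products. By (5.1) with $\delta=1/2$, no error up to that point exceeds $\sqrt{200e}\cdot1.18^{36}<10^4$. Both bounds hold for every skew-Hermitian matrix of norm $200$ and every unit vector $b$.

## 7. Conclusions

For skew-Hermitian matrices, exponential transient growth is inherent in the standard restart. Unless the method terminates, the logarithm of the largest error is, for large $t$, comparable to the number of cycles needed to reach it, with sharp absolute constants. A restart vector defined by a small Riccati equation removes the exponential growth for all dissipative matrices. It also gives convergence at every restart length for functions that are analytic and bounded on a larger half-plane.

Two limitations remain. The comparison with the unrestarted rate in Theorem 5.3(c) is informative only when $m$ exceeds $C_KL_k$, and it does not extend as stated to enclosures that touch the imaginary axis only at a corner, as in pure diffusion. In addition, Proposition 5.6 covers perturbed Arnoldi decompositions but not rounding errors in solving (4.1) or evaluating $f(\mathcal H_k)e_1$. A full floating-point analysis and a numerical study of Algorithm 1 remain to be done.
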